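# Fitting Tensor Trains and Weighted Automata Efficiently Takes Square-Root Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor trains, weighted automata and linear second-order recurrent networks predict by multiplying one matrix per token. Finding the narrowest such model that fits a sample is NP-hard, and it has been unclear how much extra width an efficient learner needs. We show that the answer is the square root of the sample size. (i) Any $N$ examples that some tensor train fits can be fit, in randomized polynomial time, at a width $r$ with $r(r+1)/2\le N$. Any labelled words of total size $S$ can be fit by a weighted automaton with $r(r+1)/2\le S$. Both bounds are exactly optimal. (ii) Once $r(r+1)/2>N$, the training loss of a tensor network has no spurious valleys. (iii) Finding a tensor train of width $N^{1/2-\varepsilon}$ is NP-hard under randomized reductions, even when width one suffices. For words, the exponent $1/2$ is optimal under a standard cryptographic assumption.

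## 1 Introduction

Several basic sequence models map input vectors $x_1,\dots,x_L$ to

$$f(x_1,\dots,x_L)=\alpha^\top A_1(x_1)\cdots A_L(x_L)\,\omega, \tag{1}$$

where each $A_t(x)$ is an $r\times r$ matrix that depends linearly on $x$. We call $r$ the *width*. With untied weights, (1) is a tensor train, or matrix product state (Oseledets, 2011; Stoudenmire & Schwab, 2016). With tied weights it is a linear second-order recurrent network, which on one-hot inputs is a weighted automaton (Rabusseau et al., 2019).

A learner that cannot find the narrowest model fitting its data can try a wider one. How much wider must it go? For deterministic automata the answer is known: approximating the smallest consistent automaton within $N^{1-\varepsilon}$ is NP-hard (Chalermsook et al., 2014), so little can be gained over storing the sample in a prefix tree. For the models (1), the question has to our knowledge remained open on both sides. We know of no general algorithm that guarantees width $o(N)$, and of no NP-hardness result that identifies the right exponent.

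**Contribution.** We show that the exponent is $1/2$. First, we determine the exact worst-case width needed to fit a sample with a tensor train or a weighted automaton, and we attain it efficiently. Second, we show that one more unit of width removes spurious valleys for every tensor network geometry. Finally, we show that no efficient algorithm improves the exponent, even on data generated by a very narrow model. Under the randomized exponential time hypothesis, our tensor train algorithm is optimal up to a factor $O(\log^2N)$.

### 1.1 Prior works

**Learning automata.** Finding the smallest consistent deterministic automaton is NP-hard (Gold, 1978) and hard to approximate (Pitt & Warmuth, 1993; Chalermsook et al., 2014). Kearns & Valiant (1994) proved cryptographic hardness of learning, and our Theorem 5.3 adapts their argument. Weighted automata are learnable with queries (Beimel et al., 2000). For passive samples, Balle & Mohri (2012) relax the problem to a convex Hankel matrix completion.

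**Hardness of low-rank fitting.** Minimum-rank matrix completion, a case of $L=2$, is NP-hard (Peeters, 1996), as are many tensor problems (Hillar & Lim, 2013). Hardt et al. (2014) and Chawin & Haviv (2023) study hardness when the rank is relaxed. Hirahara (2022) proves NP-hardness of learning general programs with a subpolynomial relaxation in size.

**Square-root bounds.** The bound $r(r+1)/2\le N$ originates in semidefinite programming (Barvinok, 1995; Pataki, 1998). For a single rectangular matrix, see de Seguins Pazzis (2012) and Jang et al. (2024). Splitting a sample into about $\sqrt N$ groups is familiar from memorization by ReLU networks (Yun et al., 2019; Vardi et al., 2022). Those constructions route examples with nonlinearities, which (1) lacks.

**Identity testing.** We use the layerwise basis computation of Raz & Shpilka (2005) and the shift matrices of Forbes & Shpilka (2013). Our reduction uses random hitting sets (Heintz & Schnorr, 1980) in a robust form (Forbes & Shpilka, 2018).

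**Landscapes.** Spurious valleys were studied by Venturi et al. (2019), and descent through an unused component by Haeffele & Vidal (2017). Furman et al. (2026) show that benign landscapes and worst-case hardness can coexist in tree tensor networks.

### 1.2 Organization

Section 2 gives definitions and the known results we use. Section 3 constructs narrow models, Section 4 treats the landscape, and Section 5 proves hardness. Three supporting proofs appear in the appendix.

## 2 Problem setting and preliminaries

**Words and tensors.** Words are over the alphabet $[d]=\{1,\dots,d\}$ and are ordered as in a dictionary. The empty word is $\varnothing$. A *tensor* is a finitely supported real function on words. A sequence $X=(x_1,\dots,x_\ell)$ in $\mathbb R^d$ defines the tensor with
$$X^\otimes(w)=\prod_t x_{t,w_t}\quad\text{for }|w|=\ell$$
and zero elsewhere. We identify a word with its one-hot sequence. For a word $u$ and a tensor $T$, put $(u^{-1}T)(v)=T(uv)$.

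**Models.** A *tensor train* is a model (1) on inputs of a fixed length $L$. A *weighted automaton* is a model (1) with all $A_t$ equal, on inputs of any length. We call the $r$ coordinates *states*. Each model $f$ extends to tensors by $f(T)=\sum_wf(w)T(w)$, and then $f(X)=f(X^\otimes)$.

**Samples.** A sample is $(X_i,y_i)_{i=1}^N$, with $y_i\in\mathbb R$ and input lengths at most $L$. Its *total size* is $S=\sum_i(|X_i|+1)$. In statements about running time the data are rational, and we count bit operations.

The prediction vector of every model lies in
$$\mathcal Y=\operatorname{span}\{m(w):w\text{ a word}\},\qquad m(w)=(X_i^\otimes(w))_{i\le N}.$$
We call the vectors in $\mathcal Y$ *attainable*. If the inputs are distinct words, then $\mathcal Y=\mathbb R^N$. Our bounds use
$$b(N)=\max\{r:\ r(r+1)/2\le N\}<\sqrt{2N}.$$

**Known results.** We use the following three facts.

**Lemma 2.1** (Jang et al., 2024, Theorem 3.1, with squared loss and no regularization). *A consistent system of $N$ linear equations in a real matrix has a solution of rank at most $b(N)$.*

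**Lemma 2.2** (Warren, 1968; Goldberg & Jerrum, 1995). *If $M\ge P$, then $M$ polynomials of degree at most $\Delta$ in $P$ real variables take at most $(8e\Delta M)^P$ sign vectors in $\{-,0,+\}^M$.*

**Lemma 2.3** (Blumer et al., 1989). *Consider a family of events in a finite probability space, each of probability greater than $1/2$. Suppose it induces at most $\Pi$ subsets on any $2K$ points, where $K\ge16$. Then $K$ independent points meet every event of the family, except with probability at most $2\Pi\,2^{-K/4}$.*

## 3 Square-root width suffices

In this section, we construct narrow models that fit arbitrary attainable labels. We begin with untied weights.

**Theorem 3.1.** *For any $N$ inputs of length $L$, every attainable label vector is fit exactly by a tensor train of width at most $b(N)$. It can be found in expected polynomial time. For every $N$, some sample of at most $N$ binary words requires width $b(N)$.*

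With tied weights, the output is no longer linear in any transition matrix. The same bound nevertheless holds, with total size in place of the number of examples.

**Theorem 3.2.** *Any labels on distinct words of total size $S$ are fit exactly by a weighted automaton with at most $b(S)$ states. It can be found in deterministic polynomial time. For every $S$, some sample of total size at most $S$ requires $b(S)$ states.*

*For vector inputs and attainable labels, $b(S)+L$ states suffice, in expected polynomial time.*

A sample of words specifies exactly $S$ entries of the Hankel matrix $(f(uv))_{u,v}$. Lemma 2.1 completes them to an unstructured matrix of rank at most $b(S)$. Theorem 3.2 says that the infinitely many Hankel constraints cost nothing more in the worst case.

Both proofs produce a *linear space* of narrow models that depends only on the inputs and whose predictions fill $\mathcal Y$. Minimizing a convex loss over models of unrestricted width therefore reduces to a convex program in at most $N$ variables, and its solution is already narrow.

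**Illustration of Theorem 3.2.** The automaton remembers a prefix as long as more than $\rho$ sample words share it. It then jumps into a shared $\rho$-state automaton that can interpolate any $\rho$ suffixes, and the weights of the jump store the labels. For all $N=2^L$ binary words of even length $L$, take $\rho=\sqrt N$. The remembered prefixes are those shorter than $L/2$, which gives $2\sqrt N-1$ states in total.

### 3.1 Proofs

Vector inputs may have no prefixes in common and still be linearly dependent. We first replace them by words that record these dependencies.

**Lemma 3.3.** *There are a set $\mathcal D$ of words, called pivots, and a basis $(T_w)_{w\in\mathcal D}$ of $\operatorname{span}\{X_i^\otimes\}$ such that $T_w$ is supported on words of length $|w|$, the first of which is $w$. We have $|\mathcal D|\le N$ and $\sum_{w\in\mathcal D}(|w|+1)\le S$. The set $\mathcal D$ is computable in polynomial time.*

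*Proof.* Treat each input length $\ell$ separately. Form the matrix whose rows are the tensors $X_i^\otimes$ of that length, with columns in dictionary order. Row reduction gives the pivots and the basis. There are no more pivots than rows, which gives both bounds.

To compute the pivots, for $|u|=t\le\ell$ let $g(u)=(\prod_{s\le t}x_{i,s,u_s})_i$, where $i$ ranges over these rows. Call $u$ *new* if $g(u)$ is outside the span of the $g(u')$ for earlier words $u'$ of length $t$. The pivots are the new words of length $\ell$.

The vector $g(ua)$ is obtained from $g(u)$ by a diagonal matrix that depends only on $a$ and $t$. So if $u$ is not new, then neither is $ua$. The new words of length $t+1$ can thus be found by Gaussian elimination on the at most $Nd$ extensions of the new words of length $t$. ∎

**The construction.** Let $\nu(u)$ be the number of pivots that have $u$ as a prefix, counting $u$ itself if it is a pivot. Let $H$ be a finite prefix-closed set of words. An *exit* is a word $u\notin H$ with $\nu(u)\ge1$ whose proper prefixes all lie in $H$. Each pivot either lies in $H$ or extends exactly one exit.

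The model has a state for each word of $H$, together with a fixed *tail* model. Write $\psi_j(v)$ for the output of the tail when it starts in its state $j$ and reads $v$. The remaining weights are as follows.

- On letter $a$, state $u\in H$ moves to $ua$ with weight $1$ if $ua\in H$.
- If instead $ua$ is an exit, state $u$ moves to tail state $j$ with weight $c_{ua,j}$, for each $j\le\nu(ua)$.
- The model starts in state $\varnothing$ if $\varnothing\in H$. Otherwise it starts in the tail with weights $c_{\varnothing,j}$.
- State $w\in H\cap\mathcal D$ has final weight $c_w$.

Unspecified weights are zero. On words of the relevant lengths, this model satisfies
$$f_c(w)=c_w\quad(w\in H\cap\mathcal D),\qquad f_c(uv)=\sum_{j\le\nu(u)}c_{u,j}\,\psi_j(v)\quad(u\text{ an exit}),\tag{2}$$
and it vanishes elsewhere. It is linear in the $|\mathcal D|$ coefficients $c$.

**Lemma 3.4.** *For an exit $u$, let $M_u$ be the square matrix with entries $\psi_j(u^{-1}T_w)$, where $w$ ranges over the pivots extending $u$ and $j\le\nu(u)$. If every $M_u$ is invertible, then every attainable label vector is fit by some $f_c$.*

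*Proof.* It suffices to show that $c\mapsto(f_c(T_w))_{w\in\mathcal D}$ is bijective, since an attainable label vector defines a linear functional on $\operatorname{span}\{X_i^\otimes\}$.

Consider the singletons $\{w\}$ with $w\in H\cap\mathcal D$ and, for each exit $u$, the set of all extensions of $u$. These sets are disjoint intervals in dictionary order. Group the pivots and the coefficients by interval.

The tensor $T_w$ vanishes on words before $w$. By (2), $f_c(T_w)$ therefore involves only coefficients from the interval of $w$ and from later intervals. So the map is block triangular. Its diagonal blocks are the matrices $M_u$ and the nonzero scalars $T_w(w)$. ∎

For a fixed exit $u$, the tensors $u^{-1}T_w$ in $M_u$ have distinct first words, so they are linearly independent. The next lemma, proved in Appendix A, gives three tails that keep them independent.

**Lemma 3.5.** *Let $U_1,\dots,U_k$ be linearly independent tensors with $k\le\rho$, and let $M=(\psi_j(U_i))_{i,j\le k}$.*

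*(a) There is an explicit $\rho$-state automaton for which $M$ is invertible whenever the $U_i$ are distinct words.*

*(b) Suppose the $U_i$ are supported on words of length $L-t$, and $\psi_j(v)=\prod_sz_{j,t+s,v_s}$. Then $\det M$ is a nonzero polynomial in the variables $z$.*

*(c) The same holds if the $U_i$ are supported on words of length at most $L$, and $\psi_j(v)=\prod_sz_{j+s-1,v_s}$.*

It remains to balance the size of $H$ against that of the tail. Let $h(\rho)$ count the words $u$ with $\nu(u)>\rho$, and let $h_t(\rho)$ count those of length $t$.

**Lemma 3.6.** *(a) Some integer $\rho\ge0$ satisfies $h(\rho)+\rho\le b(S)$.*

*(b) There are integers $0\le\rho_0\le\dots\le\rho_L$ with $h_t(\rho_t)+\rho_t\le b(N)$ for every $t$.*

*Proof.* (a) Let $r=b(S)$. If the claim fails, then
$$S\ \ge\ \sum_u\nu(u)=\sum_{\rho\ge0}h(\rho)\ \ge\ \sum_{\rho=0}^r(r+1-\rho)=\frac{(r+1)(r+2)}2,$$
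which contradicts the definition of $b(S)$.

(b) Let $r=b(N)$. Start with $\rho=0$ and process $t=0,\dots,L$ in order. At level $t$, increase $\rho$ by one until $h_t(\rho)+\rho\le r$, and record the result as $\rho_t$.

Suppose that $\rho$ reaches $r+1$. Then each $\rho\in\{0,\dots,r\}$ was rejected at some level $t(\rho)$, with
$$t(0)\le\dots\le t(r),\qquad h_{t(\rho)}(\rho)\ge r+1-\rho.$$

Choose words $u_r,u_{r-1},\dots,u_0$ in this order. We require $u_\rho$ to have length $t(\rho)$, to satisfy $\nu(u_\rho)\ge\rho+1$, and not to be a prefix of a word already chosen. This is possible because there are at least $r+1-\rho$ candidates, and each of the $r-\rho$ earlier choices excludes at most one.

The lengths do not increase during this process, so no chosen word is a prefix of another. Their sets of pivots are therefore disjoint. Hence $N\ge\sum_{\rho=0}^r(\rho+1)=(r+1)(r+2)/2$, a contradiction. ∎

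*Proof of Theorem 3.1.* Take the thresholds of Lemma 3.6(b), and let
$$H=\{u:\ |u|\le L,\ \nu(u)>\rho_{|u|}\}.$$
This set is prefix-closed because the thresholds are nondecreasing.

After $t$ tokens, the states in use are the words of $H$ of length $t$ and the tail states $1,\dots,\rho_t$. There are at most $b(N)$ of them. An exit $u$ of length $t$ has $\nu(u)\le\rho_t$, so the tail states it needs are present.

On letter $a$ at position $s$, tail state $j$ moves to itself with weight $z_{j,s,a}$. Its final weight is $1$. This is the tail of Lemma 3.5(b), so $\prod_u\det M_u$ is a nonzero polynomial of degree at most $NL$. Draw the $z$'s independently and uniformly from $\{1,\dots,2NL\}$. By the Schwartz–Zippel lemma, Lemma 3.4 applies with probability at least $1/2$.

The algorithm solves the linear system $f_c(X_i)=y_i$. Its coefficients are obtained by evaluating (1) and have polynomial bit length. The tensors $T_w$ need not be computed. If the system has rank less than $|\mathcal D|$, we redraw $z$.

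For optimality, let $r=b(N)$ and take distinct binary words $u_1,\dots,u_r$ of equal length. For $i\le j$, label $u_iu_j$ by $1$ if $i=j$ and by $0$ otherwise. For any fitting model, the matrix $(f(u_iu_j))_{i,j}$ is triangular with unit diagonal, so it has rank $r$. By (1), its rank is at most the width. ∎

*Proof of Theorem 3.2.* Take $\rho$ from Lemma 3.6(a), and let $H=\{u:\nu(u)>\rho\}$. For a sample of words, $\mathcal D$ is the sample itself and $T_w=w$. The tail of Lemma 3.5(a) gives $h(\rho)+\rho\le b(S)$ states, and Lemma 3.4 applies.

For vector inputs, use tail states $1,\dots,\rho+L$, all of final weight $1$. On letter $a$, state $p<\rho+L$ moves to $p+1$ with weight $z_{p,a}$. This is the tail of Lemma 3.5(c), and we choose $z$ as in the previous proof.

For optimality, fix $k\ge0$ and $\ell\ge1$. Take the $N=4^k\ell$ words $u0^jv$ with $u,v\in\{0,1\}^k$ and $0\le j<\ell$. Give the label $1$ if $u=v$ and $j=\ell-1$, and $0$ otherwise.

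Consider the Hankel submatrix with rows $u0^i$ and columns $0^{i'}v$, for $0\le i,i'<\ell$. Its blocks are zero when $i+i'<\ell-1$ and are identity matrices when $i+i'=\ell-1$. Every fitting automaton therefore has at least $2^k\ell$ states. For $k=0$ the total size is $\ell(\ell+1)/2$, which proves the claim. ∎

For any $\ell\ge2k$, this example has $S\le2N\ell$ and needs at least $\sqrt{S/2}$ states. So the order $\sqrt S$ is necessary even for words of logarithmic length.

## 4 One more unit of width removes spurious valleys

In this section, we consider the loss as a function of all the weights, for an arbitrary network geometry.

A *tensor network* of width $r$ is given by a connected graph with at least two vertices and no self-loops. Each vertex holds an array, called its core, with one index in $[r]$ for each incident edge. Each input vector is contracted with a further index of one core, with at most one input per core. The output is the product of the cores, summed over all edge indices. Paths give tensor trains, and rings, trees and grids are also included.

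**Theorem 4.1.** *Let $\mathcal L:\mathbb R^N\to\mathbb R$ be a convex differentiable function of the predictions that attains its minimum on $\mathcal Y$. Suppose $r(r+1)/2>N$. Then from any weights there is a continuous path, along which the loss never exceeds its initial value, to weights with loss $\min_{\mathcal Y}\mathcal L$.*

The condition is $r\ge b(N)+1$. By Theorem 3.1, a tensor train of width $b(N)-1$ may be unable to reach this minimum at all.

*Proof.* We proceed in three steps.

*Freeing an index.* Insert an $r\times r$ matrix $Z$ on an edge. The predictions are linear in $Z$, and $Z=I$ leaves them unchanged. By Lemma 2.1, some singular $Z$ also leaves them unchanged, and so does the whole segment from $I$ to $Z$. Move along this segment, absorbing the matrix into one endpoint core.

Flatten that core to a matrix $A$ whose columns are indexed by the edge. Flatten the other endpoint core to a matrix $B$ whose rows are indexed by the edge. The matrix $A$ now has a nontrivial kernel. Follow a path $(AO,O^\top B)$ with $O\in SO(r)$ until the last column of $A$ is zero. Then shrink the last row of $B$ to zero.

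These operations preserve the predictions, and they preserve zero slices belonging to other edges. After we treat every edge, each core vanishes whenever one of its edge indices equals $r$.

*Making a move.* Fix a word $w$ and a scalar $\gamma$, and first free the index $r$ as above. In each core, fill the slice where *all* edge indices equal $r$. Use the one-hot vector of the appropriate letter of $w$, or the scalar $1$ if the core has no input. Fill one core last, scaling its slice from $0$ to $\gamma$.

The graph is connected, so a nonzero term in the output uses the index $r$ on all edges or on none. The predictions therefore stay at their initial value $p$ and then follow the segment to $p+\gamma m(w)$. We call this a *move*. Moves can be repeated.

*Reaching a minimizer.* Suppose $p$ is not optimal. Since $\mathcal L$ is convex and the $m(w)$ span $\mathcal Y$, some $m(w)$ is not orthogonal to $\nabla\mathcal L(p)$. One move then reaches a point $p'$ with $\mathcal L(p')<\mathcal L(p)$, without exceeding $\mathcal L(p)$.

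Let $p^\star$ minimize $\mathcal L$ on $\mathcal Y$. The segment $[p',p^\star]$ is a compact subset of the open set $\{\mathcal L<\mathcal L(p)\}$. Write $p^\star-p'=\sum_w\gamma_wm(w)$. Perform the moves $(w,\gamma_w/k)$ in turn, and repeat the list $k$ times. The predictions end at $p^\star$ and stay within $O(1/k)$ of the segment. For large $k$ they remain in the open set. ∎

## 5 Smaller width is computationally out of reach

The examples in Section 3 admit no narrow model. In this section, we show that an efficient learner needs nearly square-root width even when a very narrow model exists.

The reduction also covers arithmetic circuits. These have binary $+$ and $\times$ gates, and their leaves are input coordinates or real constants. The size counts all nodes, and the formal degree gives every leaf degree one.

**Theorem 5.1.** *Fix $0<\varepsilon<1/2$. For samples of $N$ sequences of integer vectors, it is NP-hard under randomized reductions to distinguish the two cases in each item below.*

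1. *A tensor train of width one fits the sample; or every tensor train of width at most $N^{1/2-\varepsilon}$ misses some label by more than $2^{-N^\varepsilon}$.*
2. *A weighted automaton with one state fits the sample; or every automaton with at most $S^{1/2-\varepsilon}$ states misses some label by more than $2^{-N^\varepsilon}$.*
3. *A tensor train of width one fits the sample; or no arithmetic circuit of size at most $N^{1-\varepsilon}$ and formal degree at most $N$ fits it exactly.*

*The inputs have length $L\le N^\varepsilon$, and $d=2$ in items 1 and 3.*

Unless $\mathrm{NP}=\mathrm{RP}$, the exponent $1/2$ in Section 3 is therefore optimal for vector inputs, both as a width guarantee and as an approximation ratio. By item 3, passing to another polynomial architecture, such as a CP decomposition or a network with polynomial activations, still requires nearly $N$ gates.

A stronger assumption narrows the gap further. The *randomized exponential time hypothesis* states, in its sparsified form (Impagliazzo et al., 2001), that for some $\delta_0>0$ no randomized algorithm decides 3SAT with at most $n$ variables and $n$ clauses in time $O(2^{\delta_0n})$.

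**Theorem 5.2.** *Under this hypothesis, no randomized polynomial-time algorithm finds an exactly fitting tensor train of width at most $\sqrt N/\log^2N$ for all large samples that are fit at width one.*

These two results concern exact or very accurate fits to vector inputs. Cryptography gives the same exponent for words and for constant error. Recall that a *weak pseudorandom function* cannot be efficiently distinguished from a random function, given its values at polynomially many uniform inputs. Such functions exist in $\mathrm{NC}^1$ if factoring Blum integers or the decisional Diffie–Hellman problem is hard (Naor & Reingold, 2004).

**Theorem 5.3.** *Assume that weak pseudorandom functions exist in $\mathrm{NC}^1$, and fix $0<\varepsilon<1/2$. Consider samples of $N$ binary words of length $L\le N^\varepsilon$, labelled $\pm1$ by a tensor train of width $5$. No randomized polynomial-time algorithm finds, for all large such samples, a tensor train or weighted automaton of width at most $S^{1/2-\varepsilon}$ whose sign is correct on a $(1/2+\varepsilon)$ fraction of the sample.*

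These samples are fit by automata with $5(L+1)$ states. So under this assumption the approximation ratio $\sqrt{2S}$ of Theorem 3.2 also has the optimal exponent. The proof is in Appendix C.

### 5.1 Proofs

We will prescribe the values of a model on several linear subspaces. The following lemma, proved in Appendix B, enforces each prescription with only slightly more examples than the model has parameters. Write $\|g\|$ for the Euclidean norm of the coefficients of a polynomial $g$.

**Lemma 5.4.** *Let $g_\theta(s)$ be a real polynomial of total degree at most $\Delta$ in $(\theta,s)\in\mathbb R^P\times\mathbb R^k$, where $k\le2n$. Put*
$$Q=8n\Delta,\qquad \eta=\big((\Delta+1)(Q+1)^\Delta\big)^{-2n}.$$
*Draw $s^1,\dots,s^K$ independently and uniformly from $[Q]^k$, where $K\ge\max(P,16)$. Except with probability at most $2(32e\Delta K)^P2^{-K/4}$,*
$$\max_{j\le K}|g_\theta(s^j)|\ \ge\ \eta\,\|g_\theta\|\qquad\text{for every }\theta\in\mathbb R^P.$$

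**The reduction.** Let $\varphi$ be a 3CNF formula with $n$ variables and $m$ clauses. By adding unused variables, we may assume that $m\le n$ and that $n$ is large. An input consists of $n$ vectors $x_t=(x_{t,0},x_{t,1})$. We associate the coordinate $x_{t,\beta}$ with the literal "variable $t$ equals $\beta$".

Given $\Delta\ge n$ and $K$, generate $N=(m+1)K$ examples as follows. All draws are independent and uniform on $[Q]$.

- *Diagonal examples.* Repeat $K$ times: draw $s_1,\dots,s_n$, set $x_t=(s_t,s_t)$, and use the label $\prod_ts_t$.
- *Clause examples.* For each clause, repeat $K$ times: set the coordinates of its literals to zero, draw all other coordinates, and use the label $0$.

**Lemma 5.5.** *If $\varphi$ is satisfiable, a tensor train of width one fits the sample.*

*Suppose $\varphi$ is unsatisfiable. Let $F_\theta(x)$ be any polynomial of total degree at most $\Delta$ in $(\theta,x)$, with $P$ parameters and $K\ge\max(P,16)$. Except with probability at most*
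$$2(m+1)(32e\Delta K)^P\,2^{-K/4},\tag{3}$$
*every $F_\theta$ misses some label by at least $\eta/(2^n+1)$.*

*Proof.* For an assignment $a\in\{0,1\}^n$, put $\mu_a(x)=\prod_tx_{t,a_t}$. This tensor train has width one and fits all diagonal examples. If $a$ satisfies a clause, then one factor of $\mu_a$ vanishes on the examples of that clause. This proves the first claim.

For the second, define
$$g^0_\theta(s)=F_\theta\big((s_1,s_1),\dots,(s_n,s_n)\big)-\prod_ts_t.$$
For each clause $C$, let $g^C_\theta$ be $F_\theta$ with the coordinates of the literals of $C$ set to zero. Outside an event of probability at most (3), the conclusion of Lemma 5.4 holds for all these $m+1$ families.

Fix $\theta$, and let $\tau$ be the largest error of $F_\theta$ on the sample. Then every coefficient of $g^0_\theta$ and of each $g^C_\theta$ has absolute value at most $\tau/\eta$.

Let $c_a$ be the coefficient of $\mu_a$ in $F_\theta$. The monomials that become $\prod_ts_t$ on the diagonal are exactly the $\mu_a$. Hence
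$$\Big|\sum_ac_a-1\Big|\le\tau/\eta.$$

Every assignment $a$ falsifies some clause $C$. The monomial $\mu_a$ then contains none of the coordinates that $C$ sets to zero, so $c_a$ is also a coefficient of $g^C_\theta$. Thus $|c_a|\le\tau/\eta$ for every $a$. Together these bounds give $1\le(2^n+1)\tau/\eta$. ∎

*Proof of Theorem 5.1.* Take $K=n^{\lceil3/\varepsilon\rceil}$. Then $n^3\le N^\varepsilon$ and $N\le2nK$. Also $L=n$ and $S=(n+1)N$.

For items 1 and 2, let $R=\lfloor S^{1/2-\varepsilon}\rfloor$ and $\Delta=2n+2$. Tensor trains of width at most $R$ form one polynomial family of total degree $\Delta$, with
$$P=2nR^2+2R=O(n^2N^{1-2\varepsilon})=O(K/n^3).$$
Since $\log(32e\Delta K)=O_\varepsilon(\log n)$, the probability (3) tends to zero. Moreover,
$$\eta/(2^n+1)=2^{-O(n^2\log n)}>2^{-N^\varepsilon}.$$
As $S\ge N$, this proves item 1.

For item 2, embed $x_t$ as the $t$-th pair of coordinates in $\mathbb R^{2n}$. Then $\mu_a$ is computed by a one-state automaton. Conversely, an automaton with $R$ states restricts on these inputs to a tensor train of width $R$. So the same estimate applies.

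For item 3, take $\Delta=N$ and $q=\lfloor N^{1-\varepsilon}\rfloor=O(K/n^2)$. Regard the constants of a circuit as parameters. There are $\exp(O(q\log N))$ circuit shapes of size at most $q$. Each shape of formal degree at most $N$ is a polynomial family with $P\le q$. The sum of (3) over these shapes is at most $\exp(O(q\log N))\,2^{-K/4}$, which tends to zero. ∎

*Proof of Theorem 5.2.* Use the same reduction with $\Delta=2n+2$ and $K=\lceil2^{\delta n}\rceil$, for a constant $\delta>0$. Width $R\le\sqrt N/\log^2N$ gives $P=O_\delta(K/n^2)$. Since $\log(32e\Delta K)=O(n)$, the probability (3) again tends to zero.

Run the supposed algorithm for its polynomial time bound and check its output. This decides $\varphi$ with bounded error in time $K^{O(1)}n^{O(1)}$, where the exponents do not depend on $\delta$. For small $\delta$, this contradicts the hypothesis. ∎

## 6 Conclusion

We determined the exact worst-case width needed to fit data with tensor trains and weighted automata, and showed that efficient algorithms cannot substantially improve on it even for data from very narrow models.

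The results have three limits that suggest further work. For words, the matching lower bound is cryptographic, and we do not obtain NP-hardness at exponent $1/2$. Our NP-hardness results need high accuracy and hypotheses that are polynomial in the input, since a program that can branch easily separates diagonal examples from clause examples. Finally, our interpolants have weights of polynomial bit length, but we make no claim about their conditioning or generalization.

## A Omitted proof of Lemma 3.5

(a) Define $\xi(\varnothing)=0$ and $\xi(av)=a+d\,\xi(v)$ for $a\in[d]$. This is base-$d$ notation with digits $1,\dots,d$, so $\xi$ is injective on words. Put $\psi_j(v)=\xi(v)^{j-1}$, with $0^0=1$. The binomial theorem gives
$$\psi_j(av)=\sum_{i\le j}\binom{j-1}{i-1}a^{j-i}d^{\,i-1}\,\psi_i(v).$$
These coefficients are the transition weights of a $\rho$-state automaton with final weights $\psi_j(\varnothing)$. They have polynomial bit length. For distinct words, $M$ is a Vandermonde matrix with distinct nodes, so it is invertible.

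(b) Distinct words give distinct monomials. So the entries of each column of $M$ are the same $k$ linearly independent polynomials, and different columns use disjoint variables. The vectors of values of $k$ linearly independent polynomials span $\mathbb R^k$. We can therefore choose the variables of each column so that the columns form a basis.

(c) We use the classical Casoratian argument. Let $\mathbb K$ be the field of real rational functions in the variables $z_{p,a}$, for $p\in\mathbb Z$ and $a\in[d]$. Let $\sigma$ be the automorphism $z_{p,a}\mapsto z_{p+1,a}$. A nonconstant rational function depends on a finite nonempty set of variables, and $\sigma$ shifts this set. So $\sigma$ fixes only the real constants.

Let $g=(\psi_1(U_i))_{i\le k}\in\mathbb K^k$. Distinct words give distinct monomials, so the entries of $g$ are linearly independent over $\mathbb R$. The columns of $M$ are $g,\sigma g,\dots,\sigma^{k-1}g$.

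Suppose $\det M=0$. Then for some $j<k$, the vector $\sigma^jg$ lies in the $\mathbb K$-span $E$ of $g,\dots,\sigma^{j-1}g$. Hence $\sigma E\subseteq E$, and equality holds by dimension. The reduced echelon basis of $E$ is unique, so it is fixed by $\sigma$ and has real entries.

Since $\dim E<k$, some nonzero real vector is orthogonal to this basis, and hence to $g$. This contradicts the independence of the entries of $g$. ∎

## B Omitted proof of Lemma 5.4

Put $B=(\Delta+1)(Q+1)^\Delta$. Let $h$ be a polynomial of degree at most $\Delta$ in a variable $s_1$, possibly involving other variables. Take distinct $a_0,\dots,a_\Delta\in[Q]$.

Each Lagrange polynomial $\prod_{j\ne i}(s_1-a_j)/(a_i-a_j)$ has coefficient norm at most $(Q+1)^\Delta$, because its denominator is a nonzero integer. Interpolation in $s_1$ therefore gives
$$\|h\|\le B\,\max_i\big\|h|_{s_1=a_i}\big\|.$$
So at most $\Delta$ values $a\in[Q]$ satisfy $\|h|_{s_1=a}\|<\|h\|/B$.

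Now fix $\theta$ and substitute the $k$ coordinates of a uniform point $s\in[Q]^k$ one at a time. With probability at least $1-k\Delta/Q\ge3/4$, each substitution reduces the norm by a factor of at most $B$. Thus the event
$$E_\theta=\{s:\ g_\theta(s)^2-\eta^2\|g_\theta\|^2\ge0\}$$
has probability at least $3/4$.

For fixed $s$, the expression defining $E_\theta$ is a polynomial in $\theta$ of degree at most $2\Delta$. By Lemma 2.2, the events $E_\theta$ induce at most $(32e\Delta K)^P$ subsets on any $2K$ points. By Lemma 2.3, the sample meets every $E_\theta$, except with the stated probability. ∎

## C Omitted proof of Theorem 5.3

Let $G_\kappa:\{0,1\}^n\to\{\pm1\}$ be a weak pseudorandom function with circuits of depth $O(\log n)$. By Barrington (1989), each $G_\kappa$ is computed by a width-5 branching program of length $q=n^{O(1)}$ in which each step reads one input bit. After padding, $q$ does not depend on the key $\kappa$.

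Following Pitt & Warmuth (1990), encode $x$ by the word consisting of $q$ copies of $x$. Its length is $L=nq$. A tensor train of width $5$ simulates the program. In copy $j$, it applies step $j$ at the bit which that step reads, and it applies the identity elsewhere. Its final vector gives the output $\pm1$.

Take $N=L^{\lceil3/\varepsilon\rceil}$ uniform examples and encode them in this way. Run the supposed algorithm for its polynomial time bound. Accept if it returns a model of width at most $R=\lfloor S^{1/2-\varepsilon}\rfloor$ with the required agreement. If the labels come from $G_\kappa$, we accept with probability at least $2/3$.

Suppose instead that the labels come from a random function. With probability $1-o(1)$ the inputs are distinct, and the labels are then independent uniform signs. On words of length $L$, an automaton is a tensor train of the same width. Tensor trains of width $R$ have
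$$P=2LR^2+2R=O(L^2N^{1-2\varepsilon})=O(N/L^4)$$
parameters, and their outputs have degree $L+2$ in them.

By Lemma 2.2, these models take at most $(8e(L+2)N)^P=e^{o(N)}$ sign vectors on the sample. By Hoeffding's inequality, each sign vector agrees with a $(1/2+\varepsilon)$ fraction of the labels with probability at most $e^{-2\varepsilon^2N}$. So we accept with probability $o(1)$. This distinguishes $G_\kappa$ from a random function in polynomial time, a contradiction. ∎
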